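\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,booktabs,algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\ts}{\theta^\star}
\newcommand{\piref}{\pi_{\rm ref}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tO}{\widetilde{\mathcal O}}
\allowdisplaybreaks

\title{The Computational Price of Value Incentives:\\ Optimal Regret for Oracle-Efficient Online RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value-incentivized preference optimization (VPO) explores by subtracting the optimal value of a reward model from its training loss. The resulting objective is nonconvex. Its guarantee concerns a global minimizer, whereas an implementation can only generate and score a limited number of responses. The same difficulty is long-standing in linear contextual bandits: exact optimism has regret $d\sqrt T$, and the best general bound for algorithms that make polynomially many optimization calls is $d^{3/2}\sqrt T$.

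We determine the optimal regret at polynomial oracle cost for online reinforcement learning from human feedback (RLHF) with linear rewards. Without regularization, for $T\ge d^7$ and up to logarithms, there are three answers. For any prompt sequence fixed in advance, the rate is $d\sqrt T$, and polylogarithmically many calls per round suffice. For adaptive prompts, the rate is $d^{3/2}\sqrt T$ if only the current prompt can be queried, and $d^{5/4}\sqrt T$ if old prompts can be replayed. The last rate is attained by a convex objective in which the value term has the \emph{pessimistic} sign. Under adaptive prompts, therefore, no oracle-efficient implementation matches exact optimism. All of our bounds except the replay upper bound also cover KL regularization.
\end{abstract}

\tableofcontents

\section{Introduction}

Online RLHF alternates between generating responses, collecting preferences and updating a policy. Since labels are expensive, the policy should try responses whose quality is still uncertain. For a language model these responses cannot be found by listing all candidates. They must be found by choosing a policy and generating from it.

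VPO \citep{cen} addresses this with one regularizer. It combines the loss of direct preference optimization (DPO) \citep{dpo} with the optimal value of the reward model, measured against a calibration policy. The value enters with a plus sign offline, giving pessimism, and with a minus sign online, giving optimism. The stated aim is a form of these principles that is both efficient and provably sound.

The two signs differ computationally. For linear rewards, both the loss and the optimal value are convex. The offline problem is then convex, but the online problem is a difference of convex functions. The online regret theorem of \citet{cen} assumes global minimization, while their experiments take gradient steps. This leaves open the following question.
\begin{center}
\emph{How much of the benefit of exact optimism can be kept\\ by a learner that generates and scores only polynomially many responses?}
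\end{center}

\subsection{Our contributions}

We answer the question for linear rewards and black-box access to policies. Table~\ref{tab} gives the unregularized rates.
\begin{itemize}
\item[\textbf{(i)}] For prompts fixed in advance, which includes the i.i.d.\ prompts of VPO, efficiency costs nothing in the leading term. A cascade of convex DPO fits has regret $\tO(\min\{d\sqrt T,d/\beta\}+d^{5/2})$, where $\beta\ge0$ is the KL weight (Theorem~\ref{thm:obl}). It needs no incentive weight or calibration policy, and the bound has no factor exponential in $1/\beta$.
\item[\textbf{(ii)}] For adaptive prompts, a convex value penalty on replayed prompts gives regret $\tO(d^{5/4}\sqrt T+d^{9/2})$ when $\beta=0$ (Theorem~\ref{thm:replay}). To our knowledge, this is the first oracle-efficient bound below $d^{3/2}\sqrt T$ for general adaptive action sets.
\item[\textbf{(iii)}] The exponent $5/4$ is optimal with replay, and $3/2$ is optimal without it (Theorem~\ref{thm:lower}). The lower bounds restrict only the number of oracle calls. They cover every stochastic-gradient implementation of VPO, whatever its weights and calibration policies.
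\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Prompts & Calls per round & Minimax regret & New here\\
\midrule
fixed in advance & polylogarithmic & $d\sqrt T$ & upper bound\\
adaptive & exponential in $d$ & $d\sqrt T$ & ---\\
adaptive & polynomial, with replay & $d^{5/4}\sqrt T$ & both bounds\\
adaptive & polynomial, without replay & $d^{3/2}\sqrt T$ & lower bound\\
\bottomrule
\end{tabular}
\caption{Rates for $\beta=0$ and $T\ge d^7$, up to logarithmic factors.}\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Exploration in RLHF.} VPO builds on reward-biased estimation \citep{kumar,mex}, and XPO \citep{xpo} has a similar objective. \citet{liyan} show that a fixed calibration policy can give linear regret for exponentially long, and they update it adaptively. Optimism gives regret $\tO(d\sqrt T)$ for linear dueling bandits \citep{fgts,ginop}, and $\tO(d^2/\beta)$ for KL-regularized linear bandits \citep{zhao}. These methods use nonconvex optimization, non-log-concave sampling, or a bonus for every action. \citet{wusun} obtain efficient preference-based algorithms by randomization. \citet{fmr} introduce sampling oracles for alignment. They prove a lower bound for sampling from the base model and a conditional hardness result for proper algorithms. Our lower bounds allow sampling from every log-linear policy, and they apply to improper algorithms.

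\paragraph{Oracle-efficient linear bandits.} The gap between $d\sqrt T$ and $d^{3/2}\sqrt T$ goes back to \citet{dani}. The latter rate is also attained by Thompson sampling \citep{ag,al} and by spanner methods \citep{zhu}. Thompson sampling can fail if its variance is not inflated \citep{hb}. Efficient $\tO(d\sqrt T)$ bounds are known for a fixed action set \citep{ito}, including by randomized exploration when the set is smooth and strongly convex \citep{ajp}. I.i.d.\ contexts can be reduced to a fixed set \citep{hanna}. We know of no such bound for arbitrary changing sets.

\paragraph{Techniques.} Our cascade uses the layering of \citet{auer} and \citet{chu}. Measuring uncertainty by Gaussian widths through an oracle appears in \citet{katz}. We also use the outlier removal of \citet{dv}, a leverage condition like that of \citet{jun}, and an information inequality in the style of \citet{rz}. The replay algorithm adapts the decorrelating weights of \citet{desh} and the gap-weighted designs of \citet{zhu}. Hiding a spike behind a ball is classical in oracle complexity \citep{brieden}. Here the spike must stay hidden while the learner gathers information about it.

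\section{Preliminaries}

\paragraph{Rewards and policies.} The response set $\cY$ is finite but may be arbitrarily large. The reward of response $y$ to prompt $x$ is $\ip{\ts,\phi(x,y)}$, where $\phi(x,y)\in\mathbb R^d$, $\|\phi(x,y)\|\le1$, $\|\ts\|\le C$ and $C\ge1$. For $\beta\ge0$ and a fully supported reference policy, let
\[
J_x(\theta,\pi)=\E_{y\sim\pi}\ip{\theta,\phi(x,y)}-\beta\KL(\pi\,\|\,\piref(\cdot|x)),\qquad J_x^\star(\theta)=\max_\pi J_x(\theta,\pi).
\]
The maximizer is $\pi_\theta\propto\piref\exp(\ip{\theta,\phi}/\beta)$. For $\beta=0$ it is a best response under a fixed tie-breaking rule, and we read $1/\beta$ as $\infty$. Write $\mu_x(\theta)=\E_{\pi_\theta}\phi(x,y)$ and $\gap_x(\theta,\pi)=J^\star_x(\theta)-J_x(\theta,\pi)$. We omit $x$ when it is clear. The gap is nonnegative and convex in each argument. It equals $\beta\KL(\pi\|\pi_\theta)$ when $\beta>0$, and it satisfies
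\begin{equation}\label{eq:sym}
\gap(u,\pi_v)+\gap(v,\pi_u)=\ip{u-v,\mu(u)-\mu(v)}.
\end{equation}

\paragraph{Online protocol.} In round $t$ a prompt $x_t$ arrives. The learner picks a distribution $\pi^{(t)}$ and draws $y_t,y_t'$ independently from it. With $\psi_t=\phi(x_t,y_t)-\phi(x_t,y_t')$, it observes a Bradley--Terry label $z_t\sim\mathrm{Bernoulli}(\sigma(\ip{\ts,\psi_t}))$, where $\sigma$ is the logistic function. We define
\[
\Reg=\E\sum_{t=1}^T\gap_{x_t}(\ts,\pi^{(t)}),\qquad
\ell(\theta,\cD)=-\sum_{i\in\cD}\log\sigma\big((2z_i-1)\ip{\theta,\psi_i}\big).
\]
For $\beta>0$, $\ell(\theta,\cD)$ is the DPO loss of $\pi_\theta$ on the rounds in $\cD$.

Prompts come in \emph{$m$ batches} if the horizon is divided into at most $m$ intervals, known to the learner, and all prompts of an interval are chosen at its start. The environment knows $\ts$ and sees past responses and labels. We call the case $m=1$ \emph{oblivious} and the case $m=T$ \emph{adaptive}. Adaptive prompts model, for instance, users who ask about what the model has not yet learned.

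\paragraph{Oracle access.} A call specifies a round $s$ and a vector $\theta\in\mathbb R^d$. It returns a sample $y\sim\pi_\theta(\cdot|x_s)$, its feature $\phi(x_s,y)$, and a value within $\zeta=1/(8T)$ of $J^\star_{x_s}(\theta)$. The returned value is a fixed function of $(x_s,\theta)$. For $\beta>0$, returning a value amounts to scoring a response, by the identity behind VPO:
\[
J_x^\star(\theta)=\ip{\theta,\phi(x,y)}-\beta\log\frac{\pi_\theta(y|x)}{\piref(y|x)}\qquad\text{for every }y.
\]
For $\beta=0$ this is the usual linear optimization oracle, and the returned feature gives the value exactly.

The learner sees prompts only through the oracle. It may submit only responses returned for the current prompt. In round $t$ it must use $s=t$, unless it has \emph{replay}, in which case any $s\le t$ is allowed. Replay provides no new labels.

\paragraph{Notation.} For a large absolute constant $c_0$, put
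\[
\kappa=3+e^{2C},\quad \iota=c_0\log(\kappa dT),\quad \nu=128\kappa\sqrt\iota,\quad W=d\log(1+4T),\quad \gamma=\kappa\sqrt{W+2\iota}+2C.
\]
Then $\sigma'\ge1/\kappa$ on $[-2C,2C]$. The symbols $\tO$ and $\widetilde\Theta$ hide powers of $\iota$. Let $V_t=I+\sum_{i\le t}\psi_i\psi_i^\top$, and let $\hat\theta_t$ minimize $\ell(\theta,\{1,\dots,t\})$ over $\|\theta\|\le C$.

\section{Value Incentives at Polynomial Cost}

\subsection{General framework}

Up to a constant, online VPO minimizes $\ell(\theta,\cD)-\alpha\E_x\gap_x(\theta,\pi_{\rm cal})$. We work with the second difference of the value,
\[
S_x(\theta;\xi)=J_x^\star(\theta+\xi)+J^\star_x(\theta-\xi)-2J^\star_x(\theta).
\]
It costs three oracle calls. The calibration policy cancels from it, because for every $\pi$,
\begin{equation}\label{eq:cal}
S(\theta;\xi)=\gap(\theta+\xi,\pi)+\gap(\theta-\xi,\pi)-2\gap(\theta,\pi).
\end{equation}

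\begin{lemma}\label{lem:S}
The function $S(\theta;\cdot)$ is convex and even, and $0\le S(\theta;\xi)\le2\|\xi\|$. For all $u,v,\xi,\pi$,
\begin{align}
S(u;\xi/2)&\le\tfrac12S(v;\xi)+S(u;v-u),\label{eq:center}\\
\gap(u,\pi)&\le2\gap(v,\pi)+\min\{S(v;u-v),\,S(u;2(v-u))\}.\label{eq:transfer}
\end{align}
\end{lemma}

Regret is thus controlled by the value of $S$ at the estimation error. Exact optimism bounds this by maximizing $S$ over a confidence ellipsoid. The efficient substitute is to evaluate $S$ at a Gaussian vector. The next lemma shows that a large average leads to informative comparisons.

\begin{lemma}\label{lem:info}
Fix $x$, $\theta$ and $M\succ0$. Let $\xi\sim\cN(0,M)$, $\bar\pi=\E\pi_{\theta+\xi}$ and $\Lambda=\E\ip{\xi,\mu(\theta+\xi)}$. Then
\[
\E S(\theta;\xi)\le2\Lambda,\qquad \gap(\theta,\bar\pi)\le\E\gap(\theta,\pi_{\theta+\xi})\le\Lambda.
\]
Draw $y\sim\pi_{\theta+\xi}$ and an independent $y'\sim\bar\pi$, and let $\psi=\phi(x,y)-\phi(x,y')$. For any $f=f(y,y')\in\mathbb R^d$, put $v=\E\|f\|_M^2$ and $b=\E\ip{\xi,\psi-f}$. Then
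\[
\Lambda\le\sqrt{v\min\{d,2\log|\cY|\}}+b,\qquad \Lambda\le2v/\beta+2b.
\]
\end{lemma}

A Gaussian also dominates the label noise, provided that the test set is chosen before that noise is drawn.

\begin{lemma}\label{lem:dom}
Fix $\Sigma\succ0$ and a closed symmetric convex set $K$ of $\cN(0,\nu^2\Sigma^{-1})$-measure at least $3/4$. Let $Z=\sum_iv_i\eta_i$ be a finite sum, where the $\eta_i\in[-1,1]$ are martingale differences, the $v_i$ are predictable, and $\sum_iv_iv_i^\top\preceq\kappa^2\Sigma^{-1}$. With probability at least $1-e^{-\iota}$, we have $Z+R\in K/16$ for all $R$ with $\|R\|_\Sigma\le\kappa$.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:tools}. The scale $\nu$ contains no factor $\sqrt d$. Both algorithms below arrange their data so that Lemma~\ref{lem:dom} applies.

\subsection{Oblivious prompts: algorithm and theory}

We divide the data among $L=\lceil\log_2(4CT)\rceil$ levels, with accuracies $\varepsilon_j=4C2^{-j}$. Level $j$ perturbs the model of level $j-1$, so its own labels never affect which pairs it receives.

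To limit the bias of logistic regression, each level uses only points of low leverage. Let $\tau=1/(16\kappa^3\iota^2d)$ and $\Sigma_A=I+\sum_{i\in A}\psi_i\psi_i^\top$. Call a set $A$ of rounds \emph{balanced} if $\|\psi_i\|^2_{\Sigma_A^{-1}}\le\tau$ for all $i\in A$. Unions of balanced sets are balanced, so every dataset has a largest balanced subset, its \emph{core}. It is found by deleting violating points one at a time.

\begin{algorithm}[h]
\caption{Cascaded value tests}\label{alg:obl}
Set $\theta_0=0$ and $\cD_1=\dots=\cD_L=\emptyset$. In each round $t$:
\begin{enumerate}
\item For $1\le j\le L$, let $\Sigma_j=\Sigma_{\mathrm{core}(\cD_j)}$ and $\theta_j=\arg\min_\theta\{\ell(\theta,\mathrm{core}(\cD_j))+\|\theta\|^2/2\}$.
\item For $j=1,\dots,L$, draw $\lceil128\iota\rceil$ vectors $\xi\sim\cN(0,\nu^2\Sigma_j^{-1})$ and evaluate $S_{x_t}(\theta_{j-1};\xi)$ by the oracle. Stop at the first $j$ for which more than one eighth of the results exceed $\varepsilon_{j-1}$.
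\item If the search stops at $j$, use $\pi^{(t)}=\E_{\xi\sim\cN(0,\nu^2\Sigma_j^{-1})}\pi_{\theta_{j-1}+\xi}$, with a fresh $\xi$ for each response, and add $t$ to $\cD_j$. Otherwise use $\pi^{(t)}=\pi_{\theta_L}$ and discard the label.
\end{enumerate}
\end{algorithm}

\paragraph{Theoretical analysis.} The following theorem is proved in Appendix~\ref{app:obl}.

\begin{theorem}\label{thm:obl}
For every $\beta\ge0$ and every oblivious prompt sequence, Algorithm~\ref{alg:obl} makes $O(\iota^2)$ calls per round, uses no replay, and satisfies
\[
\Reg\le\tO\Big(\min\Big\{\kappa\sqrt{dT\min\{d,\log|\cY|\}},\ \frac{\kappa^2d}{\beta}\Big\}+\kappa^4d^{5/2}\Big).
\]
\end{theorem}

\begin{remark}
Suppose instead that the learner observes the reward of $y_t$ plus independent centered noise in $[-1,1]$. Use $\psi_t=\phi(x_t,y_t)$ and ridge regression on all of $\cD_j$. The error is then exactly $\Sigma_j^{-1}\sum_i\psi_i\eta_i-\Sigma_j^{-1}\ts$, so Lemma~\ref{lem:dom} applies with $C$ in place of $\kappa$. Taking $f=\phi(x,y)$ in Lemma~\ref{lem:info} gives $b=0$. The same proof therefore gives regret $\tO(Cd\sqrt T)$ for linear contextual bandits, with no additive term.
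\end{remark}

\subsection{Adaptive prompts: algorithm and theory}

An adaptive environment can align a prompt with past label noise, and Lemma~\ref{lem:dom} then fails. We first record what enlarging the perturbation achieves. Part (a) is Thompson sampling. Part (b) maximizes the value incentive by random search, and $q=d$ recovers the rate of exact optimism.

\begin{theorem}\label{thm:search}
For adaptive prompts and every $\beta\ge0$, the following are achievable without replay:
\begin{itemize}
\item[(a)] $\Reg\le\tO(\min\{\kappa d^{3/2}\sqrt T,\kappa^2d^2/\beta\})$, with two calls per round;
\item[(b)] for each $q\in[1,d]$, $\Reg\le\tO(\kappa d^{3/2}\sqrt{T/q})$, with $O(\iota e^q)$ calls per round.
\end{itemize}
\end{theorem}

\paragraph{Replay.} A prompt cannot be aligned with noise that is drawn after it. Later labels can therefore expose a good response that was missed on an old prompt. The following count suggests the resulting rate. Inflating the perturbation variance by $k$ costs $d\sqrt{kT}$. A response can then be missed only if the estimate is wrong by $\sqrt k$ standard deviations in its direction. The total squared error is about $d$ in these units, so about $d/k$ corrections are needed. Waiting for new labels before each correction costs $d\sqrt{Td/k}$ in total. The two costs balance at $k=\sqrt d$.

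To implement this, let $\beta=0$ and $T=2^L$, rounding the horizon up if necessary. In this subsection $\theta_t$ is the model after round $t$. For a small absolute constant $c_1$, set
\[
k=\sqrt d,\qquad \varepsilon=\frac{d^{5/4}}{\sqrt T},\qquad \alpha=\frac d{\varepsilon T},\qquad h=3L+4,\qquad \lambda=\frac1{kT},\qquad \tau'=\frac{c_1}{k\gamma^4W\iota}.
\]
Exploration uses a design that is computable from the oracle.

\begin{lemma}\label{lem:design}
Let $\hat y$ be the best response to $x$ under $\theta$, and let $n=\lceil d\log_2(1+4/\lambda)\rceil+1$. With $\tO(d^2)$ calls one can find a distribution $p$ on returned responses such that $\gap(\theta,p)\le\varepsilon$ and, for all $v$,
\[
S(\theta;v)\le2\varepsilon+\frac{4nd}{\varepsilon}\Big(\E_{y\sim p}\ip{v,\phi(x,y)-\phi(x,\hat y)}^2+\lambda\|v\|^2\Big).
\]
\end{lemma}

Algorithm~\ref{alg:replay} marks each round as regular or irregular. In a regular round $i$, let
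\[
A_i=\E[\psi_i\psi_i^\top\mid x_i,\pi^{(i)}],\qquad
g_i=\psi_i\,\frac{z_i-\sigma(\ip{\hat\theta_{i-1},\psi_i})}{\sigma'(\ip{\hat\theta_{i-1},\psi_i})}.
\]
In an irregular round, set both to zero. For $s\le t$, define
\begin{gather*}
\Gamma_i=I-kV_{i-1}^{-1}A_i,\qquad B_{s,t}=\Gamma_{s+1}\cdots\Gamma_t,\qquad M_{s,i}=kB_{s,i-1}V_{i-1}^{-1},\\
e_{s,t}(\theta)=\sum_{i=s+1}^tM_{s,i}\big[A_i(\theta-\hat\theta_{i-1})-g_i\big],
\end{gather*}
with $B_{s,s}=I$. The affine map $e_{s,t}$ estimates $\theta-\ts$ from the residuals of rounds after $s$. With $t_j(s)=2^j\lceil s/2^j\rceil$, the value penalty added in round $t$ is
\[
\Psi_t(\theta)=\sum_{j=0}^L\ \sum_{s\text{ regular}:\ t_j(s)=t}S_{x_s}\big(\theta_{s-1};\,h\,e_{s,t}(\theta)\big).
\]

\begin{algorithm}[h]
\caption{Value penalty on replayed prompts}\label{alg:replay}
Set $\theta_0=0$. In each round $t$:
\begin{enumerate}
\item Compute $\hat y$ and $p$ from Lemma~\ref{lem:design} at $(x_t,\theta_{t-1})$. Draw $\xi\sim\cN(0,2kh^2\nu^2V_{t-1}^{-1})$, and let $\tilde y$ be the best response under $\theta_{t-1}+\xi$.
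\item Let $\pi=(\delta_{\hat y}+\delta_{\tilde y}+p)/3$. Find the pair in its support that maximizes $\|\phi(x_t,y)-\phi(x_t,y')\|^2_{V_{t-1}^{-1}}$. If the maximum is at most $\tau'$, the round is \emph{regular} and $\pi^{(t)}=\pi$. Otherwise let $\pi^{(t)}$ be uniform on that pair.
\item Observe $z_t$. Let $\theta_t$ minimize the following over $\|\theta\|\le C$, to within $1/T$:
\[
F_t(\theta)=\ell(\theta,\{1,\dots,t\})+\tfrac12\|\theta\|^2+\alpha\sum_{i\le t}\Psi_i(\theta).
\]
\end{enumerate}
\end{algorithm}

The value enters $F_t$ with the sign of \emph{offline} VPO, so $F_t$ is convex. Replay supplies its subgradients. They are polynomially bounded by \eqref{eq:back} below, so the projected subgradient method performs the update in polynomial time.

\paragraph{Theoretical analysis.} Theorem~\ref{thm:search}, Lemma~\ref{lem:design} and the next theorem are proved in Appendix~\ref{app:ada}.

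\begin{theorem}\label{thm:replay}
For $\beta=0$ and adaptive prompts, Algorithm~\ref{alg:replay} makes $\mathrm{poly}(C,d,T)$ calls and satisfies
\[
\Reg\le\tO\big(\kappa^2d^{5/4}\sqrt T+\kappa^4d^{9/2}\big).
\]
\end{theorem}

\section{Lower Bounds}

The hard environment hides one response behind a small ball of ordinary responses, and points it along the learner's posterior error. Against replay it adds noise to this direction, so that finding an old hidden response reveals little. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,P_0>0$ such that the following holds. Let $C=1$, $T\ge d^3$ and $0\le\beta\le d^{-3/2}/256$. Consider any randomized learner with at most $Q$ calls per round, and put $q=\log(QT^2)$. Let $P\ge P_0$ be an integer with
\[
P\le\frac d{2q}\quad\text{without replay},\qquad P(P+1)\le\frac d{2q}\quad\text{with replay}.
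\]
Then on some instance with $P$ batches,
\[
\Reg\ge c\min\Big\{d\sqrt{\frac{PT}{\log P}},\ \frac{Pd}{\beta\log P}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $C=1$, $\beta=0$, $T\ge\max\{d^7,2\}$ and $Q=T^{c_2}$ for a large absolute constant $c_2$. With $m$ batches, the minimax regret is
\[
\widetilde\Theta\Big(d\sqrt{T\min\{m,d\}}\Big)\ \text{ without replay},\qquad
\widetilde\Theta\Big(d\sqrt{T\min\{m,\sqrt d\}}\Big)\ \text{ with replay}.
\]
For $0<\beta\le d^{-3/2}/256$, the rate without replay is $\widetilde\Theta(\min\{d\sqrt{m'T},m'd/\beta\})$, where $m'=\min\{m,d\}$.
\end{corollary}

\begin{proof}
Restarting Algorithm~\ref{alg:obl} in each batch gives regret $\tO(\min\{d\sqrt{mT},md/\beta\}+md^{5/2})$. Use this when $m\le d$ without replay, or when $m\le\sqrt d$ with replay. For larger $m$, use Theorem~\ref{thm:search}(a) or Theorem~\ref{thm:replay}. The conditions on $T$ and $\beta$ absorb the additive terms.

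For the lower bounds, take the largest admissible $P\le m$ in Theorem~\ref{thm:lower}. If there is none, the claimed rate is within logarithmic factors of the statistical bound $\min\{d\sqrt T,d/\beta\}/24$, which is proved in Appendix~\ref{app:stat}.
\end{proof}

In particular, when there are at most $\sqrt d$ batches, discarding all data between batches is minimax optimal up to logarithms for an efficient learner. Theorems~\ref{thm:search}(b) and~\ref{thm:lower} also give the whole tradeoff without replay. For adaptive prompts, $\beta=0$, $T\ge d^3$ and budgets $Q$ from polylogarithmic up to $e^d$, the rate is $\widetilde\Theta(d^{3/2}\sqrt{T/\log Q})$.

\section{Conclusion and Discussion}

For linear rewards, the cost of implementing optimism depends on how prompts are chosen. If they are fixed in advance, convex fits and a few value evaluations attain the statistical rate. If they are adaptive, polynomial oracle cost multiplies regret by $d^{1/2}$, and replay lowers this factor to $d^{1/4}$.

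The results have several limits. The lower bounds are for black-box access and do not establish hardness for an explicitly described feature map. The upper bounds use an idealized sequence-level oracle and store $d\times d$ matrices. We have not optimized their additive terms or their exponential dependence on $C$. The optimal rate with replay for $\beta>0$ and $m\gg\sqrt d$ remains open.

\appendix

\section{Analysis of the general framework}\label{app:tools}

\subsection{Standard facts}

Write $\eta_t=z_t-\sigma(\ip{\ts,\psi_t})$. We use four facts.
\begin{itemize}
\item[(F1)] Under a density $e^{-U}$ with $\nabla^2U\succeq I$, every $1$-Lipschitz $f$ has variance at most $1$ and satisfies $\PP(f>\E f+u)\le e^{-u^2/2}$. For the standard Gaussian, the same tail bound holds about the median \citep{ledoux}.
\item[(F2)] Consider a Hilbert-space martingale with $n$ increments, each of norm at most $a$. Its maximal norm exceeds $u$ with probability at most $2e^{-u^2/(2na^2)}$. If the conditional second moments of the increments sum to at most $b^2$, it exceeds $2b\sqrt\iota+2a\iota$ with probability at most $2e^{-\iota}$ \citep{pinelis}.
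\item[(F3)] $\sum_t\|\psi_t\|^2_{V_{t-1}^{-1}}\le3\log\det V_T\le3W$. This follows from $w\le3\log(1+w)$ on $[0,4]$.
\item[(F4)] With probability at least $1-e^{-\iota}$, $\|\hat\theta_t-\ts\|_{V_t}\le\gamma$ for all $t$.
\end{itemize}
For (F4), Theorem 1 of \citet{aps} gives $\|\sum_{i\le t}\psi_i\eta_i\|^2_{V_t^{-1}}\le W+2\iota$ for all $t$ with this probability. First-order optimality and $\sigma'\ge1/\kappa$ then show that $u=\|\hat\theta_t-\ts\|_{V_t}$ satisfies $u^2\le\kappa\sqrt{W+2\iota}\,u+4C^2$.

Since $|\sigma''|\le\sigma'$, we also have
\begin{equation}\label{eq:taylor}
|\sigma(a+u)-\sigma(a)-\sigma'(a)u|\le\sigma'(a)u^2\qquad(|u|\le1).
\end{equation}

Call an event \emph{negligible} if its probability is at most $\mathrm{poly}(\kappa dT)e^{-\iota}$. By \eqref{eq:sym}, $\gap(\ts,\pi_\theta)\le2\|\theta-\ts\|$. Every parameter from which our algorithms draw a submitted response has a polynomially bounded second moment. By Cauchy--Schwarz, negligible events therefore contribute $O(1)$ to the regret when $c_0$ is large.

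\subsection{Proof of Lemma~\ref{lem:S}}

The first claims hold because $J^\star$ is convex and $1$-Lipschitz. For \eqref{eq:center}, apply convexity to $u\pm\xi/2=\frac12(v\pm\xi)+\frac12(2u-v)$ and add the two inequalities.

For \eqref{eq:transfer}, let $g=\gap(\cdot,\pi)\ge0$ and $\Delta=v-u$. Identity \eqref{eq:cal} at $v$ gives $g(u)\le2g(v)+S(v;\Delta)$. At $u$ it gives $g(u-2\Delta)\le2g(u)+S(u;2\Delta)$. Convexity gives $3g(u)\le2g(v)+g(u-2\Delta)$, and the second bound follows. \qed

\subsection{Proof of Lemma~\ref{lem:info}}

By \eqref{eq:sym}, \eqref{eq:cal} and the symmetry of $\xi$,
\[
\Lambda=\tfrac12\E S(\theta;\xi)+\E\gap(\theta,\pi_{\theta+\xi}).
\]
This and Jensen's inequality give the first claims.

Since $y'$ is independent of $\xi$, we have $\Lambda=\E\ip{\xi,f}+b$. Cauchy--Schwarz gives $\E\ip{\xi,f}\le\sqrt{dv}$. Let $\mathcal I$ be the mutual information between $\xi$ and $(y,y')$, which equals that between $\xi$ and $y$. Under the product of the marginals, $\exp(u\ip{\xi,f}-u^2\|f\|_M^2/2)$ has mean one. The Donsker--Varadhan inequality gives $u\E\ip{\xi,f}\le\mathcal I+u^2v/2$ for all $u>0$. Hence $\E\ip{\xi,f}\le\sqrt{2\mathcal Iv}$.

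Finally, $\mathcal I\le\log|\cY|$. For $\beta>0$, also $\mathcal I\le\E\KL(\pi_{\theta+\xi}\|\pi_\theta)\le\Lambda/\beta$, and $\sqrt{2\Lambda v/\beta}\le\Lambda/2+v/\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:dom}}

Let $\xi\sim\cN(0,\nu^2\Sigma^{-1})$, and let $N(z)=\inf\{u>0:z\in uK\}$. Suppose that some $z\notin K$ has $\|z\|_\Sigma\le\nu$. Separation then places $K$ in a symmetric slab whose half-width is at most one standard deviation of $\xi$. Such a slab has measure less than $3/4$, a contradiction. So $N$ is a seminorm with $N(z)\le\|z\|_\Sigma/\nu$. The median of $N(\xi)$ is at most $1$, and (F1) gives $\PP(N(\xi)>1+u)\le e^{-u^2/2}$.

A centered variable in $[-1,1]$ is dominated in convex order by a random sign, and hence by $\cN(0,4)$. Let $f$ be convex and Lipschitz, and let $g$ be an independent standard Gaussian vector. It follows that
\[
\E_g\,f\Big(\sum_{j\le i}v_j\eta_j+2\Big(\kappa^2\Sigma^{-1}-\sum_{j\le i}v_jv_j^\top\Big)^{1/2}g\Big)
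\]
is a supermartingale in $i$. With Jensen's inequality at the last step, this gives $\E f(Z)\le\E f(2\kappa\xi/\nu)$. Therefore
\[
\PP\Big(\frac{\nu N(Z)}{2\kappa}>2+\sqrt{2\iota}\Big)\le\E\big(N(\xi)-1-\sqrt{2\iota}\big)_+\le e^{-\iota}.
\]
Outside this event, $N(Z+R)\le\kappa(5+2\sqrt{2\iota})/\nu\le1/16$. \qed

\section{Analysis for the oblivious setting}\label{app:obl}

\subsection{Proof of Theorem~\ref{thm:obl}}

We need two lemmas, whose proofs are given afterwards.

\begin{lemma}\label{lem:mle}
Fix a balanced set $A$ of at most $T$ feature differences, with independent labels. Let $\Sigma=\Sigma_A$, and let $K$ be as in Lemma~\ref{lem:dom}. Outside a negligible event, the minimizer $\theta$ of $\ell(\theta,A)+\|\theta\|^2/2$ satisfies $\theta-\ts\in K/16$.
\end{lemma}

\begin{lemma}\label{lem:core}
For each round $t$ added to $\cD_j$, let $w_t=\|\psi_t\|^2_{\Sigma_j^{-1}}$, where $\Sigma_j$ is taken at the start of that round. Then $\sum_{t\in\cD_j}w_t\mathbf 1\{w_t\le\tau\}\le2W$ and $\sum_{t\in\cD_j}\mathbf 1\{w_t>\tau\}\le2W/\tau$.
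\end{lemma}

\paragraph{Step 1: independence within a level.} Condition on the prompt sequence. Give each pair $(t,j)$ its own seed for Gaussian vectors and responses. Give it also an independent uniform variable $U_{t,j}$, which generates $z_t$ if round $t$ stops at level $j$.

Whether a round stops at level $i\le j$, and which pair it then draws, depend only on the seeds, on $\Sigma_1,\dots,\Sigma_i$, and on $\theta_0,\dots,\theta_{i-1}$. By induction on $t$, the rounds and features in $\cD_1,\dots,\cD_j$ and the labels in $\cD_1,\dots,\cD_{j-1}$ are functions of the seeds and of $(U_{\cdot,i})_{i<j}$. Given these variables, the core of $\cD_j$ is fixed and its labels are independent.

Apply Lemma~\ref{lem:mle} to the deterministic sets
\[
K_{t,j}=\{z:S_{x_t}(\ts;z/8)\le\varepsilon_j\}.
\]
Outside a negligible event, the following holds for all $t$ and $j$: if $K_{t,j}$ has $\cN(0,\nu^2\Sigma_j^{-1})$-measure at least $3/4$, then
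\begin{equation}\label{eq:inv}
S_{x_t}\big(\ts;2(\theta_j-\ts)\big)\le\varepsilon_j.
\end{equation}
By Hoeffding's inequality, we may also assume that every test frequency is within $1/16$ of its conditional mean.

\paragraph{Step 2: passing a test certifies a level.} Inequality \eqref{eq:inv} holds for $j=0$ by Lemma~\ref{lem:S}. Suppose that it holds for $j-1$ and that the search passes level $j$. The oracle error in $S$ is at most $4\zeta\le\varepsilon_{j-1}/2$. Hence $S(\theta_{j-1};\xi)\le2\varepsilon_{j-1}$ with Gaussian probability at least $13/16$. For such $\xi$, \eqref{eq:center} gives $S(\ts;\xi/2)\le2\varepsilon_{j-1}$, and convexity gives $\xi\in K_{t,j}$. So \eqref{eq:inv} holds for $j$.

\paragraph{Step 3: the regret of one round.} If all levels pass, \eqref{eq:transfer} bounds the gap by $\varepsilon_L\le1/T$. Otherwise let $j$ be the stopping level, and let $\Lambda_t$ be the quantity of Lemma~\ref{lem:info} at $(\theta_{j-1},\nu^2\Sigma_j^{-1})$. With Gaussian probability at least $1/16$, $S(\theta_{j-1};\xi)\ge\varepsilon_{j-1}/2$. Thus $\varepsilon_{j-1}\le64\Lambda_t$. By \eqref{eq:transfer} and \eqref{eq:inv},
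\[
\gap_{x_t}(\ts,\pi^{(t)})\le2\Lambda_t+\varepsilon_{j-1}\le66\Lambda_t.
\]

\paragraph{Step 4: summing over rounds.} In each round that stops, apply Lemma~\ref{lem:info} with $f=\psi_t\mathbf 1\{w_t\le\tau\}$, and call the resulting quantities $v_t$ and $b_t$. Lemma~\ref{lem:core} gives $\E\sum_tv_t\le2\nu^2LW$. Since $\Sigma_j\succeq I$, (F1) gives
\[
|b_t|\le2\nu(\sqrt d+\sqrt{2\iota})\,\PP_t(w_t>\tau)+2\nu e^{-\iota},
\]
where $\PP_t$ conditions on everything up to the choice of $\pi^{(t)}$. By Lemma~\ref{lem:core} again, $\E\sum_t|b_t|=\tO(\kappa^4d^{5/2})$. Summing either bound on $\Lambda_t$, with Cauchy--Schwarz for the first, proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:mle}}

Let $\sigma_i'=\sigma'(\ip{\ts,\psi_i})$ and $H=I+\sum_i\sigma_i'\psi_i\psi_i^\top\succeq\Sigma/\kappa$. Put $Z=H^{-1}\sum_i\psi_i\eta_i$. Let $\varrho_i(u)$ be the remainder in \eqref{eq:taylor} at $a=\ip{\ts,\psi_i}$. The point $\ts+Z+R$ is the unique minimizer exactly when
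\begin{equation}\label{eq:fix}
R=-H^{-1}\ts-H^{-1}\sum_i\psi_i\varrho_i(u_i),\qquad u_i=\ip{\psi_i,Z+R}.
\end{equation}
Since $H^{-1}\Sigma H^{-1}\preceq\kappa H^{-1}$, Hoeffding's inequality gives $|\ip{w,Z}|\le\sqrt{\kappa\iota}\|w\|_{H^{-1}}$ for each fixed $w$, outside a negligible event. Apply this to every $\psi_i$ and to the columns of $H^{1/2}$. As $2C\le\sqrt\kappa$, every $R$ with $\|R\|_H\le2C$ then has
\[
\max_i|u_i|\le2\kappa\sqrt{\iota\tau}\le1,\qquad \|Z+R\|_H\le2\sqrt{\kappa\iota d}.
\]
By Cauchy--Schwarz and \eqref{eq:taylor},
\[
\Big\|H^{-1}\sum_i\psi_i\varrho_i(u_i)\Big\|_H\le\Big(\sum_i\sigma_i'u_i^4\Big)^{1/2}\le\max_i|u_i|\,\|Z+R\|_H\le1.
\]
Also $\|H^{-1}\ts\|_H\le C$. So the right side of \eqref{eq:fix} maps the ball $\|R\|_H\le2C$ into itself. By Brouwer's theorem the solution lies in this ball, and hence $\|R\|_\Sigma\le\kappa$. Finally, $\sum_iH^{-1}\psi_i\psi_i^\top H^{-1}\preceq\kappa^2\Sigma^{-1}$, so Lemma~\ref{lem:dom} applies. \qed

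\subsection{Proof of Lemma~\ref{lem:core}}

The core only grows. If $w_t\le\tau$, then $t$ joins it, and $\det\Sigma_j$ grows by a factor of at least $1+w_t\ge e^{w_t/2}$. Since $\log\det\Sigma_j\le W$, the first bound follows.

Now start from the set of rounds with $w_t>\tau$. Repeatedly delete a point with $\|\psi_i\|^2_{\Sigma_A^{-1}}>\tau/2$, where $A$ is the current set. Each deletion lowers $\log\det\Sigma_A$ by at least $\tau/2$, so there are at most $2W/\tau$ deletions.

Suppose that a nonempty set $A$ remains. Let $t$ be its last round and $A'=A\setminus\{t\}$. Then $\Sigma_{A'}\succeq\Sigma_A/2$, so $\|\psi_i\|^2_{\Sigma_{A'}^{-1}}\le\tau$ for all $i\in A$. Thus $A'$ is balanced and lies in the core at the start of round $t$. This forces $w_t\le\tau$, a contradiction. \qed

\section{Analysis for the adaptive setting}\label{app:ada}

\subsection{Proof of Theorem~\ref{thm:search}}

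In round $t$, write $\theta=\hat\theta_{t-1}$, $V=V_{t-1}$ and $\Delta=\ts-\theta$. By (F4) we may assume $\|\Delta\|_V\le\gamma$.

For (a), play the mixture of Lemma~\ref{lem:info} with $M=4\gamma^2V^{-1}\succeq4\Delta\Delta^\top$. The vector $\Delta$ with a random sign is dominated by $\xi$ in convex order. Hence $S(\theta;\Delta)\le\E S(\theta;\xi)\le2\Lambda$, and \eqref{eq:transfer} bounds the gap by $4\Lambda$. Apply Lemma~\ref{lem:info} with $f=\psi$, and sum using (F3).

For (b), draw $\lceil6\iota e^q\rceil$ vectors from $\cN(0,\gamma^2V^{-1}/q)$. Let $\xi$ be the one with the largest oracle value of $S(\theta;\cdot)$, and play $(\pi_{\theta+\xi}+\pi_{\theta-\xi})/2$.

Let $w$ be a subgradient of $S(\theta;\cdot)$ at $\Delta$. A draw $\xi'$ has $S(\theta;\xi')\ge S(\theta;\Delta)$ whenever $\ip{w,\xi'}\ge\gamma\|w\|_{V^{-1}}$. This has probability at least $\PP(\cN(0,1)\ge\sqrt q)\ge e^{-q}/6$. Outside a negligible event, therefore, $S(\theta;\Delta)\le S(\theta;\xi)+8\zeta$, and (F1) gives $\|\xi\|_V=\tO(\gamma\sqrt{d/q})$. By \eqref{eq:transfer}, \eqref{eq:cal} and \eqref{eq:sym},
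\[
\gap(\ts,\pi^{(t)})\le\ip{\xi,\mu(\theta+\xi)-\mu(\theta-\xi)}+8\zeta\le2\|\xi\|_V\,\E_{y_t,y_t'}\|\psi_t\|_{V^{-1}}+8\zeta.
\]
The last step holds because the two responses come from different components with probability $1/2$. Sum using (F3) and Cauchy--Schwarz. \qed

\subsection{Proof of Theorem~\ref{thm:replay}}

Write $S_s=S_{x_s}(\theta_{s-1};\cdot)$, $w_t=\|\psi_t\|^2_{V_{t-1}^{-1}}$ and $\bar R=\varepsilon T=d^{5/4}\sqrt T$. Let $\Lambda_t$ be the quantity of Lemma~\ref{lem:info} at $(\theta_{t-1},2kh^2\nu^2V_{t-1}^{-1})$.

\paragraph{Step 1: the cost of exploration.} In every round, the mean of $w_t$ given $\pi^{(t)}$ is at least $\frac29\|\phi(x_t,\tilde y)-\phi(x_t,\hat y)\|^2_{V_{t-1}^{-1}}$. Also $\Lambda_t=\E_\xi\ip{\xi,\phi(x_t,\tilde y)-\phi(x_t,\hat y)}$. Cauchy--Schwarz and (F3) give
\begin{equation}\label{eq:lam}
\E\sum_t\Lambda_t=\tO(\kappa d\sqrt{kT})=\tO(\kappa\bar R).
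\end{equation}
In an irregular round, $w_t$ has conditional mean at least $\tau'/2$. The expected number of such rounds is thus at most $6W/\tau'=\tO(\kappa^4d^{9/2})$, and each costs at most $2C$. In a regular round, $\gap(\theta_{t-1},\pi^{(t)})\le\varepsilon+\gap(\theta_{t-1},\delta_{\tilde y})$. By \eqref{eq:transfer} and Lemma~\ref{lem:info},
\begin{equation}\label{eq:red}
\Reg\le\tO(\kappa\bar R+\kappa^4d^{9/2})+\E\sum_{s\text{ regular}}S_s(\ts-\theta_{s-1}).
\end{equation}
In a regular round, one response is drawn from the component $\delta_{\hat y}$ and the other from $p$ with probability $2/9$. So Lemma~\ref{lem:design} gives
\begin{equation}\label{eq:quad}
S_s(v)\le2\varepsilon+\frac{4nd}\varepsilon\big(5\|v\|_{A_s}^2+\lambda\|v\|^2\big).
\end{equation}

\paragraph{Step 2: properties of the matrices.} We have $A_i\preceq\tau'V_{i-1}$ and $k\tau'\le1$. Expanding the products gives
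\[
\Gamma_i^\top V_{i-1}\Gamma_i\preceq V_{i-1}-kA_i,\qquad
\Gamma_iV_{i-1}^{-1}\Gamma_i^\top\preceq V_{i-1}^{-1}-kV_{i-1}^{-1}A_iV_{i-1}^{-1}.
\]
Since $V_{i-1}\preceq V_i$, these imply
\begin{align*}
k\|B_{i,t}\delta\|^2_{A_i}&\le\|B_{i,t}\delta\|^2_{V_i}-\|B_{i-1,t}\delta\|^2_{V_{i-1}},\\
M_{s,i}A_iM_{s,i}^\top&\preceq k\big(B_{s,i-1}V_{i-1}^{-1}B_{s,i-1}^\top-B_{s,i}V_i^{-1}B_{s,i}^\top\big).
\end{align*}
Also $M_{s,i}A_i=B_{s,i-1}-B_{s,i}$. Telescoping these three relations gives, for all $\delta$ and $\theta$,
\begin{gather}
\|B_{s,t}\delta\|_{V_s}\le\|\delta\|_{V_t},\qquad \sum_{s\le t}\|B_{s,t}\delta\|_{A_s}^2\le\frac{\|\delta\|^2_{V_t}}k,\label{eq:back}\\
\sum_{i>s}M_{s,i}A_iM_{s,i}^\top\preceq kV_s^{-1},\label{eq:forward}\\
\delta=B_{s,t}\delta+e_{s,t}(\theta+\delta)-e_{s,t}(\theta).\label{eq:split}
\end{gather}

\paragraph{Step 3: the penalty is small at $\ts$.} Fix $s$ and condition on the history through round $s$. All sums in this step run over regular rounds $i\in(s,t]$, and $\E_i$ conditions on everything up to the choice of $\pi^{(i)}$. Put
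\[
v_i=k^{-1/2}V_s^{1/2}M_{s,i}\psi_i,\qquad u_i=\ip{\psi_i,\ts-\hat\theta_{i-1}},\qquad\sigma_i'=\sigma'(\ip{\hat\theta_{i-1},\psi_i}).
\]
By \eqref{eq:back} and \eqref{eq:forward}, $\|v_i\|^2\le k\tau'$ and $\sum_i\E_iv_iv_i^\top\preceq I$. On the event of (F4), $|u_i|\le\gamma\sqrt{\tau'}\le1$. When applying martingale inequalities, we stop at the first round in which the bound of (F4) fails.

By \eqref{eq:taylor}, $g_i=\psi_i(u_i+b_i+\eta_i/\sigma_i')$ with $|b_i|\le u_i^2$. Hence
\begin{equation}\label{eq:three}
-k^{-1/2}V_s^{1/2}e_{s,t}(\ts)=\sum_i(v_iu_i-\E_iv_iu_i)+\sum_iv_ib_i+\sum_i\frac{v_i\eta_i}{\sigma_i'}.
\end{equation}
For small $c_1$, the following hold outside a negligible event.
\begin{itemize}
\item In Frobenius norm, $\sum_i(v_iv_i^\top-\E_iv_iv_i^\top)$ has increments at most $2k\tau'$ and total conditional variance at most $k\tau'd$. By (F2), $\sum_iv_iv_i^\top\preceq2I$.
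\item The first sum in \eqref{eq:three} has increments at most $2\sqrt k\gamma\tau'$ and total conditional variance at most $\gamma^2\tau'd$. By (F2), its norm is at most $1$.
\item By (F3), the second sum has squared norm at most $2\sum_iu_i^4\le2\gamma^4\tau'\sum_iw_i\le1$.
\end{itemize}
Stop the third sum just before $\sum_iv_iv_i^\top\preceq2I$ would fail. This is decided before $\eta_i$ is drawn. Outside a negligible event, $e_{s,t}(\ts)$ then has the form $Z+R$ of Lemma~\ref{lem:dom} with $\Sigma=V_{s-1}/(2k)$.

The set $K=\{z:S_s(hz)\le8\Lambda_s\}$ is fixed by our conditioning. By Lemma~\ref{lem:info} and Markov's inequality, its $\cN(0,\nu^2\Sigma^{-1})$-measure is at least $3/4$. Thus $e_{s,t}(\ts)\in K$ outside a negligible event. A union bound over $s$ and $t$ gives
\begin{equation}\label{eq:pen}
\sum_t\Psi_t(\ts)\le8(L+1)\sum_s\Lambda_s.
\end{equation}

\paragraph{Step 4: the iterates move little at every scale.} Fix $j\in\{0,\dots,L\}$ and divide time into blocks $(t',t]$ of length $2^j$. We claim that, outside a negligible event,
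\begin{equation}\label{eq:path}
\frac1{8\kappa}\Big(\sum_{(t',t]}\|\theta_t-\theta_{t'}\|^2_{V_{t'}}+\|\ts-\theta_T\|_{V_T}^2\Big)+\alpha\sum_{(t',t]}\sum_{i\in(t',t]}\Psi_i(\theta_t)\le\Xi,
\end{equation}
where $\Xi=C^2+4+4\kappa(W+\iota)+8\alpha(L+1)\sum_s\Lambda_s$. By \eqref{eq:lam}, $\E\Xi=\tO(\kappa d)$.

On the ball, $F_t$ is $1/\kappa$-strongly convex in the norm of $V_t$. Comparing $\theta_t$ with the midpoint of $\theta$ and $\theta_t$ gives
\[
F_t(\theta)\ge F_t(\theta_t)-\frac2T+\frac{\|\theta-\theta_t\|^2_{V_t}}{4\kappa}.
\]
Apply this to $F_{t'}$ at $\theta_t$ for every block, and to $F_T$ at $\ts$. Telescope, and use \eqref{eq:pen}. To obtain \eqref{eq:path}, it then suffices to show
\begin{equation}\label{eq:fit}
\sum_{(t',t]}\big[\ell(\ts,(t',t])-\ell(\theta_t,(t',t])\big]\le4\kappa(W+\iota)+\frac1{8\kappa}\sum_{(t',t]}\|\theta_t-\theta_{t'}\|^2_{V_{t'}}.
\end{equation}

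Put $\omega=1/(4\kappa)$. For one block, define
\[
G(\theta)=\sum_{i\in(t',t]}\Big[\omega\eta_i\ip{\psi_i,\theta-\ts}-\frac{\omega^2}2\ip{\psi_i,\theta-\ts}^2\Big].
\]
Since $\sigma'\ge1/\kappa$, the corresponding term on the left of \eqref{eq:fit} is at most $G(\theta_t)/\omega$. For fixed $\theta$, $e^{G(\theta)}$ has mean at most one given the history through $t'$. The same holds for its integral against $\cN(\theta_{t'},\omega^{-2}V_{t'}^{-1})$, which equals
\[
\Big(\frac{\det V_{t'}}{\det V_t}\Big)^{1/2}\exp\Big(\max_\theta\Big\{G(\theta)-\frac{\omega^2}2\|\theta-\theta_{t'}\|^2_{V_{t'}}\Big\}\Big).
\]
Multiply over blocks and apply Markov's inequality. With probability at least $1-e^{-\iota}$, the maxima sum to at most $W/2+\iota$. Evaluating each at $\theta_t$ proves \eqref{eq:fit}.

\paragraph{Step 5: chaining over time.} For a regular round $s$, let $\vartheta_j=\theta_{t_j(s)}$ for $0\le j\le L$, and $\vartheta_{L+1}=\ts$. Put $\delta_j=\vartheta_{j+1}-\vartheta_j$. By \eqref{eq:split},
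\[
\ts-\theta_{s-1}=(\theta_s-\theta_{s-1})+\sum_{j=0}^L\Big[B_{s,t_j(s)}\delta_j+e_{s,t_j(s)}(\vartheta_{j+1})-e_{s,t_j(s)}(\vartheta_j)\Big].
\]
There are $h=3L+4$ terms. By convexity, $S_s(\ts-\theta_{s-1})$ is at most the average of $S_s(hv)$ over these terms $v$. We sum each kind over $s$.

\emph{The $e$ terms.} The function $S_s(he_{s,t_j(s)}(\cdot))$ is a summand of $\Psi_{t_j(s)}$. The round $t_j(s)$ lies in the same block as $s$ at scale $j$, and also at scale $j+1$. For fixed $j$, the values at $\vartheta_j$ therefore sum to at most $\Xi/\alpha$, by \eqref{eq:path} at scale $j$. The values at $\vartheta_{j+1}$ obey the same bound, by \eqref{eq:path} at scale $j+1$, or by \eqref{eq:pen} if $j=L$.

\emph{The $B$ terms.} The vector $\delta_j$ is the same for all $s$ in a scale-$j$ block ending at $t$. It is $0$, or $\theta_{t+2^j}-\theta_t$, or $\ts-\theta_T$ when $j=L$. By \eqref{eq:back} and $\lambda=1/(kT)$,
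\[
\sum_{s\text{ in the block}}\big(5\|B_{s,t}\delta_j\|^2_{A_s}+\lambda\|B_{s,t}\delta_j\|^2\big)\le\frac{6\|\delta_j\|^2_{V_t}}k.
\]
By \eqref{eq:path}, these bounds sum over blocks to at most $48\kappa\Xi/k$. So by \eqref{eq:quad}, the $B$ terms at scale $j$ contribute at most $2\varepsilon T+192ndh^2\kappa\Xi/(\varepsilon k)$.

\emph{The first term.} The terms $\theta_s-\theta_{s-1}$ obey this last bound too, by $A_s\preceq V_{s-1}/k$ and \eqref{eq:path} at scale $0$.

Combining the three kinds gives
\[
\E\sum_{s\text{ regular}}S_s(\ts-\theta_{s-1})=\tO\Big(\frac{\kappa d}\alpha+\varepsilon T+\frac{\kappa^2d^3}{\varepsilon k}\Big)=\tO(\kappa^2\bar R).
\]
With \eqref{eq:red}, this proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:design}}

Start with $G=\lambda I$, and use the grid $\{\varepsilon2^i:0\le i\le\lceil\log_2(1/\lambda)\rceil\}$. For each $g$ in the grid, query $\theta+v$, where $v$ ranges over the columns of $\pm\sqrt{\varepsilon g/n}\,G^{-1/2}$. For the returned response $y$, let $a=\phi(x,y)-\phi(x,\hat y)$ and $c=-\ip{\theta,a}\ge0$. Then $\gap(\theta+v,\pi_\theta)=\ip{v,a}-c$.

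If this exceeds $g$, give $y$ additional mass $u=\varepsilon/(n(\varepsilon+c))$, add $uaa^\top$ to $G$, and restart the scan. In that case
\[
u\|a\|^2_{G^{-1}}\ge\frac{(g+c)^2}{g(\varepsilon+c)}\ge1,
\]
so $\det G$ at least doubles. Through the first $n$ additions, $G\preceq(\lambda+4)I$. Hence there are fewer than $n$ additions. Put the remaining mass on $\hat y$. Each addition has $uc\le\varepsilon/n$, so $\gap(\theta,p)\le\varepsilon$.

In the final scan, $S(\theta;v)\le2g$ at all $2d$ vectors of scale $g$. Their convex hull contains $\{v:\|v\|_G^2\le\varepsilon g/(nd)\}$. Given any $v$, put $b=nd\|v\|^2_G/\varepsilon$. If some grid point is at least $b$, the smallest such point gives $S(\theta;v)\le2\varepsilon+4b$. Otherwise $b>\varepsilon/\lambda$, and $S(\theta;v)\le2\|v\|\le2\sqrt{\varepsilon b/\lambda}\le2b$. \qed

\section{Analysis of the lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

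Let $b=0$ without replay and $b=P$ with replay. Put
\[
a=\sqrt{1+b},\qquad\rho=\frac1{a\sqrt P},\qquad l=2\log P,\qquad r=\frac{ad}8\sqrt{\frac P{lT}}.
\]
The hypotheses give $\rho^2d\ge2q$ and $r\le1/2$. Assume first that $\beta\le r/(32ad)$.

\paragraph{Step 1: the instance.} Let $\mathcal W$ be a maximal $1$-separated subset of the unit sphere. Then $|\mathcal W|\le3^d$ and $\max_{w\in\mathcal W}\ip{u,w}\ge\|u\|/2$ for all $u$. Prompts are points $x$ of the unit ball. The responses are $\cY=\mathcal W\cup\{\star\}$, with
\[
\phi(x,w)=2\rho w,\qquad\phi(x,\star)=x,\qquad\piref(w|x)\propto1,\qquad\piref(\star|x)\propto e^{-q}.
\]
Then $\log(1/\piref(\star|x))\le2d$, and so
\begin{equation}\label{eq:star}
J^\star_x(\ts)\ge\ip{\ts,x}-2d\beta.
\end{equation}

Call a query $u$ \emph{shielded} if $\ip{u,x}\le\rho\|u\|$. A shielded query returns $\star$ with probability at most $e^{-q}$; for $\beta=0$ we break ties against $\star$. Given that it does not return $\star$, its response has a law that does not depend on $x$. On shielded queries, let the oracle report the value with the term for $\star$ omitted. This does not depend on $x$ either, and its error is at most $\beta e^{-q}\le\zeta$. On other queries it reports the exact value.

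Draw $\ts\sim\cN(0,r^2I/d)$, and use $P$ batches of length at most $2T/P$. For batch $j$, draw $Y_j\sim\cN(\ts,br^2I/d)$. Let $p_t$ be the density proportional to the product of the following factors:
\begin{itemize}
\item the prior density;
\item the likelihoods of the labels before round $t$;
\item with replay only, the likelihoods of the $Y_i$ of batches completed before round $t$.
\end{itemize}
Let $m_t$ be its mean. If batch $j$ starts in round $s$, all of its prompts equal
\[
x=\frac{Y_j-m_s}{2ar}\,\mathbf 1\{\|Y_j-m_s\|\le2ar\}.
\]

\paragraph{Step 2: a game without the hidden response.} In the \emph{shadow game}, every query to the current batch is answered as a shielded query that did not return $\star$. With replay, queries to completed batches receive their true answers, and we also reveal the $Y_i$ of those batches. All submitted responses then lie in $\mathcal W$, so $\|\psi_t\|\le4\rho$. Throughout round $t$, until its label arrives, the learner's posterior is $p_t$. Steps 2 and 3 concern this game.

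Write $p_t=e^{-U}$. Then
\[
\nabla^2U\succeq\frac d{r^2}I,\qquad\operatorname{tr}\nabla^2U\le\frac{2d^2}{r^2}+4\rho^2T\le\frac{3d^2}{r^2}.
\]
Integration by parts gives $\E_{p_t}\ip{\nabla U,\theta-m_t}=d$ and $\E_{p_t}\|\nabla U\|^2=\E_{p_t}\operatorname{tr}\nabla^2U$. Cauchy--Schwarz and (F1) now give
\begin{equation}\label{eq:var}
r^2/3\le\E_{p_t}\|\theta-m_t\|^2\le r^2.
\end{equation}

Within a batch, $m_t$ is a martingale. One label adds to $U$ a convex $4\rho$-Lipschitz function $f$. Along the densities proportional to $e^{-U-uf}$, $u\in[0,1]$, the mean has derivative $-\mathrm{Cov}(\theta,f)$. By (F1), this has norm at most $4\rho r^2/d$. Hence $\|m_{t+1}-m_t\|\le4\rho r^2/d$ within a batch. By (F2), in the batch that starts at $s$,
\begin{equation}\label{eq:drift}
\PP\Big(\max_t\|m_t-m_s\|>\rho ar\Big)\le2\exp\Big(-\frac{a^2d^2P}{64Tr^2}\Big)=\frac2{P^2}.
\end{equation}

\paragraph{Step 3: the response stays hidden.} Consider a query $u$ in round $t$ to the current batch $j$. Given the learner's information, $Y_j-m_t$ is the sum of $\ts-m_t$ and an independent $\cN(0,br^2I/d)$ vector. Applying (F1) to this pair gives
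\[
\PP\big(\ip{u,Y_j-m_t}>\rho ar\|u\|\big)\le e^{-\rho^2d/2}\le e^{-q}.
\]
Outside this event and that of \eqref{eq:drift}, the query is shielded.

Couple the real and shadow games until a query to the current batch is unshielded or returns $\star$. They differ with probability at most
\[
\delta=2QTe^{-q}+2/P\le4/P.
\]
In particular, the real learner submits $\star$ with probability at most $\delta$.

\paragraph{Step 4: the hidden response is valuable.} Let $\mathcal B=\{\|\ts\|\le2r\}$. In the shadow game, \eqref{eq:var} gives
\[
\E\ip{\ts,Y_j-m_s}=\E\|\ts-m_s\|^2\ge r^2/3,\qquad\E\|Y_j-m_s\|^2\le a^2r^2.
\]
By (F1), each of $\mathcal B^c$ and $\{\|Y_j-m_s\|>2ar\}$ has probability at most $e^{-d/2}$. Since $\E\|\ts\|^4\le3r^4$, H\"older's inequality yields
\[
\E[\mathbf 1_{\mathcal B}\ip{\ts,x_t}]\ge\frac r{6a}-re^{-d/8}.
\]
Passing to the real game loses at most $4r\delta$. On $\mathcal B$, responses in $\mathcal W$ have reward at most $4\rho r$, and $\star$ has reward at most $2r$. The KL term only increases the gap. By \eqref{eq:star},
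\[
\E\big[\mathbf 1_{\mathcal B}\,\gap_{x_t}(\ts,\pi^{(t)})\big]\ge\frac r{6a}-re^{-d/8}-6r\delta-4\rho r-2d\beta\ge\frac r{16a}.
\]
The last step holds for large $P_0$, because $a\le\sqrt{2P}$ and $d\ge P$. Summing over $t$, some $\ts$ of norm at most $2r\le1$ has
\[
\Reg\ge\frac{Tr}{16a}=\frac d{128}\sqrt{\frac{PT}l}.
\]

\paragraph{Step 5: larger $\beta$.} If $\beta>r/(32ad)$, apply the construction to the first $T'=\lfloor P/(256^2l\beta^2)\rfloor<T$ rounds, keeping the same $q$. Repeat the last prompt afterwards. The assumption on $\beta$ gives $T'\ge d^3$, so the argument above applies. Later gaps are nonnegative, and the bound becomes $cPd/(\beta\log P)$. \qed

\subsection{The statistical lower bound}\label{app:stat}

For completeness we give the standard hypercube argument. It needs only $T\ge d^2$ and no limit on oracle calls. Take one prompt, $\cY=\{\pm1\}^d$, $\phi(y)=y/\sqrt d$, and a uniform reference policy. Let $u=1/(2\sqrt T)$ and draw $\ts$ uniformly from $\{\pm u\sqrt d\}^d$.

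Flipping one coordinate changes every logit by at most $4u$. The laws of the two histories thus have KL divergence at most $2u^2T=1/2$, and total variation distance at most $1/2$.

The reference policy is a product measure, so the gap of a policy is at least the sum of the one-dimensional gaps of its marginals. For any marginal, the gaps under the two signs sum to at least $2\beta\log\cosh(u/\beta)\ge\frac23\min\{u,u^2/\beta\}$, with limit $2u$ at $\beta=0$. Each coordinate therefore contributes at least $\frac16\min\{u,u^2/\beta\}$ per round on average. Summing gives $\Reg\ge\min\{d\sqrt T,d/\beta\}/24$ for some $\ts$. \qed

\end{document}
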